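# The communication cost of a privacy-preserving Naïve Bayes parameter on horizontally partitioned data

Claude

*Autonomous unpublished manuscript*

**Abstract** When records are divided among $k$ sites, each probability in a Naïve Bayes model with nominal attributes is a ratio of two distributed counts. We determine how much the sites must communicate to learn one such ratio without learning anything else about the counts. The setting is semi-honest and information-theoretic. There are at most $T$ records, the relative error is $\varepsilon\in[1/T,1/10]$, and the statistical privacy error is $\delta\le10^{-7}$. For large $T$ and any fixed bound on the number of colluding sites, the optimal cost is
$$\Theta\Big(k\log\min\Big\{T,\ \frac{\log T}{\varepsilon\delta}\Big\}\Big)$$
bits. The protocol needs an honest majority or an oracle for oblivious linear evaluation. The lower bound holds for every way of randomizing the ratio, even with a trusted helper. If the result goes only to an outside miner who colludes with no site, then $O(\log\log(T/\delta))$ bits per site suffice for fixed $\varepsilon$ and a fixed collusion bound.

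**Keywords** Data mining · Privacy · Naïve Bayes · Private approximation · Communication complexity

## 1 Introduction

Hospitals that treat different patients may want a common classifier while keeping their records to themselves. Even their totals can be sensitive. A hospital may agree to reveal a joint success rate, but not the number of cases behind it. For Naïve Bayes, the task is to compute
$$p=\frac{c_1+\dots+c_k}{n_1+\dots+n_k},$$
where site $i$ holds $c_i$ and $n_i$, without disclosing either sum.

Vaidya, Kantarcıoğlu and Clifton [21, Theorem 4] gave a protocol for this task, assuming that no two sites collude. It approximates $p$ through two secure logarithms. For a database of $T$ records it uses on the order of $\log T$ oblivious transfers, together with secure polynomial evaluation. Later division protocols also work on the full counts, and so communicate at least on the order of $\log T$ bits.

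This paper finds the optimal cost for semi-honest sites with information-theoretic privacy. Let $\varepsilon\in[1/T,1/10]$ be the relative error and $\delta\le10^{-7}$ the privacy error, and put
$$w=\log\min\Big\{T,\ \frac{\log T}{\varepsilon\delta}\Big\}.\tag{1}$$
Here $\log$ has base 2, and $w=\log T$ when $\delta=0$.

We give a protocol that tolerates $t$ colluding sites and sends $t^{O(1)}kw$ bits. It needs only private channels if $t<k/2$, and works for every $t<k$ given oblivious linear evaluation. When $1/\varepsilon$ and $1/\delta$ are polylogarithmic in $T$, we have $w=O(\log\log T)$, which is exponentially less than the length of a count.

Most of the work goes into the converse: for large $T$, every site must send $\Omega(w)$ bits in the worst case. This holds without collusion, with any preprocessing, and whatever noise is added to the ratio. In particular, if $\delta\le T^{-\Omega(1)}$, even a 10% approximation takes $\Omega(\log T)$ bits from each site.

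The lower bound uses the fact that the sites see the result. We also show that if only a non-colluding outside miner sees it, then for fixed $\varepsilon$ and $t$ the cost falls to $O(\log\log(T/\delta))$ bits per site.

Section 2 recalls the classifier. Section 3 reviews earlier work, gives the definitions and states the main theorem. Section 4 presents the protocol and Sect. 5 the lower bounds. Section 6 treats the outside miner, and Sect. 7 concludes. The Appendix supplies the subroutines.

## 2 The Naïve Bayes classifier

Given nominal attribute values $z_1,\dots,z_m$, the classifier returns the class $y$ that maximizes
$$P(y)\prod_{j=1}^m P(z_j\mid y).\tag{2}$$
Each factor is estimated by a ratio $c/n$. For a conditional probability, $n$ counts the training records of class $y$, and $c$ counts those among them with the given attribute value. For a prior, $n$ counts all records and $c$ those of class $y$.

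With horizontally partitioned data, each record lies at one site. We fix one parameter. Site $P_i$ holds integers $0\le c_i\le n_i$, and
$$c=\sum_ic_i,\qquad n=\sum_in_i,\qquad p=c/n.$$
It is publicly known that $1\le n\le T$.

## 3 Related work in privacy-preserving computation

The protocol of [21] builds on the two-party logarithm of Lindell and Pinkas [19]. An approximation computed securely can still disclose more than the exact answer would. Feigenbaum et al. [10] identified this problem, defined private approximation, and showed that a sufficiently small error can be hidden by added noise. Kiltz, Leander and Malone-Lee [17] studied such leakage for the mean of a shared database and gave a private two-party protocol. Private approximations of distances with sublinear communication are known under computational assumptions [10,15].

Secure integer division was developed further by Dahl, Ning and Toft [6] and by Hiwatashi, Ohata and Nuida [14]. Veugen and Abspoel [22] treat a divisor known to one party. These protocols process full-length operands. Secure floating-point arithmetic [1] works with shorter numbers, but its rounding errors depend on the individual inputs and not only on $p$.

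Our first protocol combines floating-point summation with the noise method of [10], conversions between Boolean and arithmetic sharings as in [9], and Newton division [4]. These ingredients are known. We arrange them so that the cost is linear in $kw$.

Communication lower bounds for private computation go back to Kushilevitz [18]. Later ones include those of Data, Prabhakaran and Prabhakaran [8] and of Damgård, Larsen and Nielsen [7]. We borrow their theme that privacy forces a transcript to carry much of a party's input. Those bounds concern a prescribed function. Here the designer may choose the approximation, and the answer depends on the privacy error. The last step of Sect. 5.3 is the usual information argument for the one-way greater-than bound of [20]. We know of no earlier lower bound of the form (1).

Section 6 uses Cohen's method of estimating sums from minima of exponential variables [5]. The smallness of the periodic terms there is familiar from probabilistic counting [11].

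### 3.1 Secure multiparty computation

Sites are semi-honest and connected by private channels. The view of a coalition consists of its inputs, its random choices and its messages. Local sampling is treated as exact. The distance between two distributions is their total variation distance.

**Definition 1** A protocol is an *$(\varepsilon,\delta,t)$-protocol* if all sites output the same number $\tilde p$ and the following hold.

1. On every input, $|\tilde p-p|\le\varepsilon p$ with probability at least $2/3$.
2. There is a random variable $K(p)$ whose distribution depends only on $p$, and for each set $H$ of at most $t$ sites a simulator $S_H$, such that on every input
$$(\mathrm{view}_H,\ \tilde p)\quad\text{and}\quad\big(S_H(\mathrm{input}_H,K(p)),\ K(p)\big)$$
are within distance $\delta$.

The designer chooses $K$, and $K(p)=p$ is allowed.

We use the standard convention that timing and silence carry no information. The bits that a site has exchanged so far determine whether it next sends, receives or stops, and with whom it communicates. The *cost of a site* is the largest number of bits it sends in any execution, including inputs to oracles. The *cost of the protocol* is the sum over the sites.

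*Oblivious linear evaluation* (OLE) over a finite field takes $a,b$ from one party and $x$ from another, and gives $ax+b$ to the second. It is the degree-one case of the polynomial evaluation used in [21]. With correlated randomness from a dealer, a call can be replaced by the exchange of $O(1)$ field elements [2]. We do not count the cost of realizing OLE by public-key methods.

**Theorem 1** *Let $T$ exceed a suitable absolute constant, and let $1\le t<k$, $\ 1/T\le\varepsilon\le1/10$ and $0\le\delta\le10^{-7}$.*

*(a) If $t<k/2$, or if an OLE oracle is available, there is an $(\varepsilon,\delta,t)$-protocol of cost $t^{O(1)}kw$.*

*(b) In every $(\varepsilon,\delta,1)$-protocol, every site has cost $\Omega(w)$. This holds even with arbitrary input-independent correlated randomness and a trusted helper.*

*Thus, in either setting of (a), the optimal cost for fixed $t$ is $\Theta(kw)$.*

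Throughout, $t^{O(1)}$ denotes a fixed polynomial in $t$.

## 4 Privacy-preserving Naïve Bayes with short messages

### 4.1 Building the classifier model

Each site keeps only the leading digits of its counts. The sites securely add and divide these short numbers, and then add enough noise to hide the rounding.

If $(\log T)/(\varepsilon\delta)<T$, we are in *short mode* and put $\sigma=\lceil\log(1/\delta)\rceil$. Otherwise we are in *exact mode* and put $\sigma=0$. In both modes, let
$$g=\sigma+\lceil\log(1/\varepsilon)\rceil.$$

#### 4.1.1 The released value

For $a>0$ and $e=\lfloor\log a\rfloor$, define
$$\psi(a)=e-1+a/2^e,\qquad F(a)=\lfloor2^g\psi(a)\rfloor.$$
The function $\psi$ is the piecewise linear interpolation of $\log$ between powers of two, and $\psi(2a)=\psi(a)+1$. Its derivative with respect to $\ln a$ lies between 1 and 2, so
$$|\ln a-\ln a'|\le|\psi(a)-\psi(a')|\le2|\ln a-\ln a'|.\tag{3}$$
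Let $V$ be uniform on $\{0,\dots,2^\sigma-1\}$. We put $K(0)=0$ and, for $p>0$,
$$K(p)=\psi^{-1}\big(2^{-g}(F(p)-V)\big).$$
Since $0\le\psi(p)-\psi(K(p))<2^{\sigma-g}\le\varepsilon$, inequality (3) gives
$$(1-\varepsilon)p\le K(p)\le p.\tag{4}$$

#### 4.1.2 Adding the counts

Let $\beta=2^{g+4}$. For an integer $a\ge0$, write $[a]_d$ for the result of setting to zero all but its $d$ leading base-$\beta$ digits. Then
$$(1-\beta^{1-d})\,a\le[a]_d\le a.\tag{5}$$
We store $[a]_d$ as its length in digits together with those $d$ digits.

To form the *rounded sum* of $a_1,\dots,a_k$, place the values $[a_i]_2$ at the leaves of a complete binary tree, padding with fewer than $k$ zeros. A node at height $h\ge1$ whose children hold $a$ and $a'$ receives $[a+a']_{h+2}$. Finally, apply $[\cdot]_2$ to the root. Letting the precision grow with the height keeps both the error and the average cost per site independent of $k$.

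**Protocol 1** Computing one parameter

1. Each $P_i$ supplies $[c_i]_2$ and $[n_i]_2$ in short mode, or $c_i$ and $n_i$ in exact mode.
2. The sites evaluate the following circuit by the method of Appendix A.1.
   - (a) Form the sums $\hat c$ and $\hat n$, rounded in short mode and exact in exact mode.
   - (b) If $\hat c=0$, output a special symbol.
   - (c) Otherwise draw $V$ and output $Z=F(\hat c/\hat n)-V$.
3. Each site outputs 0 on the special symbol, and $\psi^{-1}(2^{-g}Z)$ otherwise.

### 4.2 Evaluating an instance

For a model with $r$ parameters, the sites run Protocol 1 independently for each, with privacy error $\delta/r$. The privacy errors add up to at most $\delta$. Each site can then evaluate (2) by itself. By (4) and Theorem 2 below, with probability at least $1-\delta$ every class score is between $(1-\varepsilon)^{m+1}$ and 1 times its true value.

### 4.3 Proof of security

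**Theorem 2** *If $t<k/2$, or if $t<k$ and OLE is available, Protocol 1 is an $(\varepsilon,\delta,t)$-protocol. Its output lies in $[(1-\varepsilon)p,\,p]$ with probability at least $1-\delta$.*

*Proof* We first show that $\tilde p$ is within distance $\delta$ of $K(p)$. The two have the same distribution in exact mode, and also when $c=0$.

Consider short mode with $c>0$. All summands are nonnegative, so (5) and induction on the height give
$$c\ \ge\ \hat c\ \ge\ c\,(1-\beta^{-1})\prod_{h\ge0}(1-\beta^{-1-h})\ \ge\ c\,(1-3/\beta).$$
Hence $0\le\ln c-\ln\hat c\le6/\beta$, and the same holds for $n$. By (3),
$$2^g\,|\psi(\hat c/\hat n)-\psi(p)|\le12\cdot2^g/\beta<1.$$
So $F(\hat c/\hat n)$ and $F(p)$ differ by at most 1. After subtracting $V$, their distributions are within distance $2^{-\sigma}\le\delta$, as claimed. Accuracy now follows from (4).

By Lemma 2 in the Appendix, each coalition $H$ of at most $t$ sites has a simulator $S_H$ such that $(\mathrm{view}_H,\tilde p)$ is distributed exactly as $(S_H(\mathrm{input}_H,\tilde p),\tilde p)$. Replacing $\tilde p$ by $K(p)$ changes the latter distribution by at most $\delta$. □

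### 4.4 Communication cost

**Theorem 3** *Protocol 1 has cost $t^{O(1)}kw$.*

*Proof* By Lemma 2, it suffices to show that the circuit has size $O(kw)$ in the sense of Appendix A.1.

In exact mode, $w=\log T$ and $g=O(w)$. The additions take $O(kw)$ gates, and Lemma 3 computes $F$ in size $O(w)$.

In short mode, a digit has $g+4=O(w)$ bits, and a length has $O(\log\log T)=O(w)$ bits. Consider a node at height $h$. If the lengths of its operands differ by at least $h+2$, the result is the larger operand. Otherwise there are $O(h)$ possible alignments, and each requires an addition of $O(h)$ digits. So $O(h^2w)$ Boolean gates suffice for the node. The two trees therefore take
$$\sum_{h\ge1}\frac{2k}{2^h}\,O(h^2w)=O(kw)$$
gates.

The trees produce $\hat c=a\beta^e$ and $\hat n=b\beta^{e'}$ with integers $a,b<\beta^2$. If $a>0$, then
$$F(\hat c/\hat n)=F(a/b)+2^g(g+4)(e-e'),$$
which takes size $O(w)$ by Lemma 3. Each site supplies $O(w)$ input bits and receives $O(w)$ output bits. □

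Theorems 2 and 3 prove Theorem 1(a). We have not tried to minimize the number of rounds.

## 5 Lower bounds on communication

Fix an $(\varepsilon,\delta,1)$-protocol with $\varepsilon\le1/10$ and $\delta\le10^{-7}$. Fix any site, call it $P_1$, and let $C$ be its cost. We use only the additive guarantee that $|\tilde p-p|\le\varepsilon$ with probability at least $2/3$.

### 5.1 The transcript of one site

Give $P_1$ an input $x$, give a second site an input $y$, and give the remaining sites no records. Write $p(x,y)$ for the resulting ratio.

Merge everything except $P_1$, including any dealer, oracle or helper, into one machine $Q$. Correlated randomness for $P_1$ becomes a first message from $Q$. Below, $\tau$ ranges over the complete transcripts between $P_1$ and $Q$ in which $P_1$ sends at most $C$ bits.

**Lemma 1** *There are numbers $a_x(\tau),b_y(\tau)\in[0,1]$ with the following properties.*

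*(i) The probability of $\tau$ on inputs $x,y$ is $a_x(\tau)b_y(\tau)$. Given $x$ and $\tau$, the distribution of the output of $P_1$ does not depend on $y$.*

*(ii) For every $y$, $\ \sum_\tau b_y(\tau)\le2^C$.*

*(iii) If $p(x,y)=p(x,y')$, then $\sum_\tau a_x(\tau)\,|b_y(\tau)-b_{y'}(\tau)|\le4\delta$.*

*Proof* Let $a_x(\tau)$ be the probability that $P_1$ sends its part of $\tau$ when fed the other part. Define $b_y(\tau)$ likewise for $Q$. The two machines have independent randomness, which gives (i).

For (ii), run $Q$ against a machine that sends uniform bits. Distinct complete transcripts are disjoint events, and $\tau$ has probability at least $2^{-C}b_y(\tau)$.

For (iii), both views of $P_1$ are within $\delta$ of the same simulated view. The two transcript distributions are thus within distance $2\delta$, and the sum in (iii) is twice their distance. □

### 5.2 The cost of accuracy and privacy

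Privacy makes $b_y(\tau)$ nearly constant on inputs $y$ that give the same ratio. Which inputs these are depends on $x$. If one transcript served two different values of $x$, then $b_y(\tau)$ would be nearly periodic in $y$, and the transcript could not locate the ratio.

**Theorem 4** $\ C\ge\log\min\{T,\,1/(\varepsilon\delta)\}-O(1)$.

*Proof* We may assume $T\ge44$. Put $S=\lfloor T/44\rfloor$, $M=10S$ and $m=11S$. Writing inputs as pairs $(c_i,n_i)$, let
$$x_j=(2j,m),\qquad y_v=(v,m),\qquad y'_v=(2v,3m)$$
for $0\le j\le S$ and $0\le v\le m$. The total count is at most $4m\le T$. For $0\le v<M$,
$$p(x_j,y_v)=\frac{v+2j}{2m}=p(x_j,y'_{v+j}).\tag{6}$$

Let $G=\lfloor4\varepsilon m\rfloor+1$. For a transcript $\tau$, put $u(v)=b_{y_v}(\tau)$ for $0\le v<M$, and define
$$A(\tau)=\sum_{v=0}^{M-1}u(v),\qquad D_j(\tau)=\sum_{v=0}^{M-1}\big|u(v)-b_{y'_{v+j}}(\tau)\big|.$$
Let $B(\tau)$ be the largest sum of $u$ over at most $G$ consecutive values of $v$. For every $j$,
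$$\sum_\tau a_{x_j}A=M,\qquad\sum_\tau a_{x_j}D_j\le4\delta M,\qquad\sum_\tau a_{x_j}B\ge\tfrac23M.\tag{7}$$
The first relation is Lemma 1(i). The second follows from (6) and Lemma 1(iii). For the third, a given output is within $\varepsilon$ of $p(x_j,y_v)$ for at most $G$ consecutive values of $v$. Sum the success probabilities over $v$ and apply Lemma 1(i).

Now let $d=1+\lfloor2000\,\varepsilon\delta m\rfloor$, and let $X$ be the set of multiples of $d$ in $[0,S]$. Put $q=\lceil G/d\rceil$. Then
$$8\delta q\le8\delta\,(4\varepsilon m/d+1)\le0.016+8\delta<1/60.\tag{8}$$

Take $j>j'$ in $X$, and let $\Delta=j-j'$. Since $v+j=(v+\Delta)+j'$, the triangle inequality gives, for every $\tau$,
$$\sum_{v=0}^{M-1-\Delta}|u(v)-u(v+\Delta)|\le D_j+D_{j'}.$$
Each residue class modulo $\Delta$ has at least $\lfloor M/\Delta\rfloor$ members in $[0,M)$, and at most $\lceil G/\Delta\rceil$ members among $G$ consecutive integers. On each class, the maximum of $u$ is at most its mean plus the sum of its successive absolute differences. Therefore
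$$B\le\lceil G/\Delta\rceil\Big(\frac{A}{\lfloor M/\Delta\rfloor}+D_j+D_{j'}\Big)\le\tfrac35A+q\,(D_j+D_{j'}).\tag{9}$$
The last step uses $d\le\Delta\le S$ and $(G-1+\Delta)/(M-\Delta)\le5.4S/(9S)=3/5$.

Call $\tau$ *good for $j$* if
$$E_j(\tau):=B-\tfrac35A-2qD_j>0.$$
By (9), $E_j+E_{j'}\le0$, so no transcript is good for two members of $X$. On the other hand, (7) and (8) give
$$\sum_\tau a_{x_j}E_j\ge M\big(\tfrac23-\tfrac35-\tfrac1{60}\big)=\frac M{20}.$$
Since $E_j\le A$ and $a_{x_j}\le1$, the sum of $A(\tau)$ over the transcripts good for $j$ is at least $M/20$. Adding over $j\in X$ and using Lemma 1(ii),
$$|X|\,\frac M{20}\le\sum_\tau A(\tau)\le M2^C.$$
Finally, $|X|\ge S/(1+22000\,\varepsilon\delta S)=\Omega(\min\{T,1/(\varepsilon\delta)\})$. □

### 5.3 The cost of an unknown database size

The ratio depends on whether $P_1$ holds many more records than the others or many fewer. This suggests a reduction from comparing two orders of magnitude. The difficulty is that privacy constrains only inputs with *exactly* equal ratios. We overcome it by giving $P_1$ random low-order digits, which a short transcript cannot restrict modulo many coprime numbers at once.

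**Theorem 5** *For all sufficiently large $T$, $\ C=\Omega(\log\log T)$.*

*Proof* In this proof an input is written as the vector $(c_i,\,n_i-c_i)$. The ratio depends only on the direction of $x+y$. So for every integer $\lambda\ge1$,
$$p(x,y)=p\big(x,\ \lambda y+(\lambda-1)x\big).\tag{10}$$
Let $N$ be the largest power of two not exceeding $(\log T)^{1/4}$. We show that $C\ge(\log N)/32$, and may therefore assume $2^C\le N$.

*The inputs.* For $1\le i<N$, put
$$L_i=1000^{2(N-i)+1}\cdot N\cdot N!,\qquad\Lambda_i=\{L_i+1+h\cdot N!\ :\ 0\le h<N\}.$$
The members of $\Lambda_i$ lie in $[L_i,\,1.001L_i]$. They are pairwise coprime, because a prime dividing the difference of two of them is at most $N$, while each is 1 modulo $N!$.

Let $R$ be the product of all members of all the sets $\Lambda_i$. Put $m_i=1000^{2i}R$ and $m_*=L_im_i$, which does not depend on $i$. The input of $Q$ is drawn uniformly from the integer points of one of the squares
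$$Y_i=[m_i,\,2m_i)^2,\qquad Y_*=[m_*,\,2.005\,m_*)^2.$$
The input of $P_1$ is
$$x(j,r)=(0,\ 1000^{2j+1}R)+r,$$
where $0\le j<N$ and $r$ is uniform in $\{0,\dots,R-1\}^2$. Every total count is below $6m_*$. Since $\log m_*=O(N^3\log N)$, this is at most $T$ for large $T$.

Let $u_i(\tau)$ and $u_*(\tau)$ be the means of $b_y(\tau)$ over $Y_i$ and $Y_*$. With $z^+=\max\{z,0\}$, the distance between the two resulting transcript distributions is
$$\Delta_i(x)=\sum_\tau a_x(u_i-u_*)^+=\sum_\tau a_x(u_*-u_i)^+.$$

*Step 1: if $j\ge i$, then $\Delta_i(x(j,r))\ge1/3$ for every $r$.* For $y\in Y_i$ the ratio is at most $0.003$. For $y\in Y_*$ it is at least $0.33$. So the output of $P_1$ is below $0.2$ with probability at least $2/3$ in the first case, and at most $1/3$ in the second. The claim follows from Lemma 1(i).

*Step 2: if $j<i$, then $\mathbb E_r\,\Delta_i(x(j,r))\le1/12$.* Both coordinates of $x=x(j,r)$ are at most $0.002\,m_i$. Hence, for $\lambda\in\Lambda_i$, the map $y\mapsto\lambda y+(\lambda-1)x$ sends $Y_i$ injectively into $Y_*$. Its image lies in the residue class $-x$ of $(\mathbb Z/\lambda\mathbb Z)^2$. Define
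$$e_\tau(r,\lambda)=\mathbb E_{y\in Y_i}\big|b_y(\tau)-b_{\lambda y+(\lambda-1)x}(\tau)\big|.$$
By (10) and Lemma 1(iii), for all $r$ and $\lambda$,
$$\sum_\tau a_{x(j,r)}(\tau)\,e_\tau(r,\lambda)\le4\delta.\tag{11}$$

Call $\tau$ *deficient* if $u_*<0.95\,u_i$, and fix such a $\tau$. Say that $r$ *fits* $\lambda$ if $e_\tau(r,\lambda)\le u_i/1000$.

Suppose that the vectors fitting $\lambda$ meet a fraction $f$ of the $\lambda^2$ residue classes. Choose one fitting vector from each of these classes. The corresponding images of $Y_i$ are disjoint subsets of $Y_*$, and the sum of $b_y(\tau)$ over each image is at least $0.999\,u_i|Y_i|$. Thus
$$f\lambda^2\cdot0.999\,u_i|Y_i|\ \le\ u_*|Y_*|\ <\ 0.95\,u_i\cdot1.005^2\lambda^2|Y_i|,$$
which gives $f<0.97$.

By the Chinese remainder theorem, the residues of $r$ modulo the $N$ members of $\Lambda_i$ are independent and uniform. For $r$ to fit $\lambda$, its residue must lie in a set of density below $0.97$. By Hoeffding's inequality, the fraction of $r$ that fit at least $0.98N$ members is at most $e^{-N/5000}$. Every other $r$ fails to fit more than $0.02N$ members, and so satisfies
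$$u_i(\tau)\le50000\ \mathbb E_{\lambda\in\Lambda_i}\,e_\tau(r,\lambda).$$

Now sum over the deficient transcripts. For the first kind of $r$, use $a_x\le1$ and Lemma 1(ii). For the second kind, use (11). This gives
$$\mathbb E_r\sum_{\tau\text{ deficient}}a_{x(j,r)}u_i\ \le\ 2^Ce^{-N/5000}+200000\,\delta\ \le\ 0.03$$
for large $N$. On all other transcripts, $(u_i-u_*)^+\le0.05\,u_i$. Hence $\mathbb E_r\Delta_i\le0.08<1/12$.

*Step 3: counting information.* Choose $J$ uniformly from $\{0,\dots,N-1\}$. Run the protocol on $x(J,r)$ and an independent uniform $y\in Y_*$. For every $j$ we have $\Pr[\tau\mid J=j]\le u_*(\tau)$, and the measure $2^{-C}u_*$ has total mass at most 1. The mutual information therefore satisfies
$$I(J;\tau)\le\mathbb E\log\frac{\Pr[\tau\mid J]}{2^{-C}u_*(\tau)}\le C.\tag{12}$$

The function $\varphi_i(\tau)=(1-u_i(\tau)/u_*(\tau))^+$ takes values in $[0,1]$, and
$$\mathbb E[\varphi_i(\tau)\mid J=j]=\mathbb E_r\,\Delta_i(x(j,r)).$$
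By Steps 1 and 2, this is at least $1/3$ for $j\ge i$ and at most $1/12$ for $j<i$.

Condition on any proper prefix of the binary expansion of $J$, read from the most significant bit. The next bit is 1 exactly when $J\ge i$, for some $1\le i<N$ determined by the prefix. So the distributions of $\tau$ for the two values of that bit are at distance at least $1/4$. Each is at distance at least $1/8$ from their average.

By Pinsker's inequality, the conditional mutual information between that bit and $\tau$ is at least $2(1/8)^2=1/32$. The chain rule gives $I(J;\tau)\ge(\log N)/32$, and (12) completes the proof. □

Since
$$w\le\log\min\{T,1/(\varepsilon\delta)\}+\log\log T,$$
Theorems 4 and 5 together prove Theorem 1(b).

## 6 Releasing the model to an outside miner

Suppose now that the result goes only to a miner who holds no data and colludes with no site. Theorem 4 does not apply, and the dependence on $\delta$ can be made exponentially smaller.

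### 6.1 Building the classifier model

Let $0<\varepsilon\le1/10$ and $0<\delta\le10^{-7}$. Put
$$s=\lceil200/\varepsilon^2\rceil,\qquad\eta=\frac1{\lceil\max\{4/\varepsilon,\ \ln(2s/\delta)\}\rceil},\qquad\theta=\frac{\delta}{8sT}.$$
To *encode* a count $a>0$, a site draws a fresh exponential variable $E$ of mean 1, clips it to $[\theta,1/\theta]$, and computes $\lfloor\ln(E/a)/\eta\rfloor$. The count 0 is encoded as $\infty$.

**Protocol 2** Computing one parameter for a miner

1. Each $P_i$ makes $s$ independent encodings of $c_i$ and $s$ of $n_i$.
2. The sites evaluate the following circuit by the method of Appendix A.1, with output to the miner only.
   - (a) If all encodings of the $c_i$ are $\infty$, output a special symbol.
   - (b) Otherwise, for $h=1,\dots,s$, let $D_h$ be the minimum of the $h$th encodings of the $n_i$, minus the minimum of the $h$th encodings of the $c_i$. Output $D=\sum_hD_h$.
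3. The miner outputs 0 on the special symbol, and $\exp(\eta D/s)$ otherwise.

### 6.2 Proof of security and cost

**Theorem 6** *Let $t<k/2$, or let $t<k$ with OLE available. In Protocol 2, the view of any $t$ sites depends only on their own inputs. The view of the miner alone is within distance $\delta$ of a distribution that depends only on $p$. The output has relative error at most $\varepsilon$ with probability at least $2/3$. The cost is*
$$t^{O(1)}\,k\,\varepsilon^{-2}\log\frac{\log(T/\delta)}{\varepsilon}.$$

*Proof* An encoding has $O(\log(\varepsilon^{-1}\log(T/\delta)))$ bits, and the circuit has size linear in its input. Lemma 2 gives the cost and the claim about the sites. It also simulates the miner's view from the circuit's output. It remains to study that output, and the case $c=0$ is immediate.

At most $2sT$ exponential variables are drawn, and each is clipped with probability at most $2\theta$. We may therefore ignore clipping at a cost of $\delta/2$ in distance.

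The minimum of independent exponential variables with rates $a_i$ is exponential with rate $\sum_ia_i$. So the $D_h$ are independent, each distributed as
$$\lfloor\ln(E'/n)/\eta\rfloor-\lfloor\ln(E/c)/\eta\rfloor=\lfloor U+L/\eta\rfloor.$$
Here $E,E'$ are independent exponentials of mean 1, $L=\ln p+\ln(E'/E)$, and $U$ is the fractional part of $\ln(E/c)/\eta$.

The sum $E+E'$ has the Gamma distribution of shape 2 and is independent of $E'/E$. Conditional on $L$, the variable $U$ is thus a fixed translate of $\ln(E+E')/\eta$ modulo 1. Its $j$th Fourier coefficient has modulus $|\Gamma(2+2\pi\mathrm ij/\eta)|$. For $y\ge2\pi/\eta\ge80\pi$,
$$|\Gamma(2+\mathrm iy)|^2=\frac{\pi y(1+y^2)}{\sinh\pi y}\le e^{-2y}.$$
The conditional distance of $U$ from uniform is therefore at most
$$\sum_{j\ge1}e^{-2\pi j/\eta}\le e^{-1/\eta}\le\frac{\delta}{2s}.$$
Replacing $U$ by an independent uniform variable in all $s$ samples costs another $\delta/2$. The resulting distribution depends only on $p$.

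For accuracy, each $\eta D_h$ is within $\eta\le\varepsilon/4$ of its copy of $L$, which has mean $\ln p$ and variance $\pi^2/3$. By Chebyshev's inequality, the average of $s$ copies is within $\varepsilon/4$ of $\ln p$ with probability at least $0.73$. After allowing for clipping, $|\eta D/s-\ln p|\le\varepsilon/2$ with probability above $2/3$. This implies relative error at most $\varepsilon$. □

### 6.3 Effect of collusion on privacy

Protocol 2 relies on the miner not knowing the sites' random choices. Theorem 6 does not cover a miner who colludes with a site or passes the result back to the sites. If the result is passed back, Theorem 1(b) applies to any protocol that remains private.

## 7 Conclusion

For semi-honest sites and a fixed collusion bound, we have determined up to a constant factor the information-theoretic communication cost of one Naïve Bayes probability, in the settings of Theorem 1. The result improves the ratio protocol of [21] in both collusion resistance and communication. It also shows that approximation saves more than a constant factor exactly when $\log(1/(\varepsilon\delta))=o(\log T)$.

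Three questions remain open: the best dependence on $t$, the savings from computing many parameters together, and the optimal cost with an outside miner.

## Appendix: Secure computation subroutines

Both subroutines use standard methods. We include proofs because we need their cost to be linear.

### A.1 Circuits with integer multiplication

A *mixed circuit* has Boolean gates of fan-in at most two, gates that produce a uniform random bit, and gates that multiply two nonnegative integers given in binary. A multiplication of $\ell$-bit integers has size $\ell$. Every other gate, every input bit, and every output bit for each recipient has size 1.

We use the following known result. An arithmetic circuit of size $N$ over a finite field $\mathbb F$ can be evaluated with perfect privacy against $t$ semi-honest parties using $t^{O(1)}N\log|\mathbb F|$ bits. This can be done by $2t+1$ parties over private channels [3], passing to an extension field if $\mathbb F$ is small. It can also be done by $t+1$ parties with OLE [13,16].

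**Lemma 2** *If $t<k/2$, or if $t<k$ and OLE is available, a mixed circuit of size $N$ can be evaluated with $t^{O(1)}N$ bits. The view of any $t$ parties can be simulated exactly from their inputs and outputs, jointly with the outputs of the circuit.*

*Proof* Let $q=2t+1$ sites, or $q=t+1$ sites with OLE, act as servers. They hold each wire as a uniform XOR sharing. The owner of an input distributes such a sharing. For a random gate, each server chooses its own share.

For a Boolean gate, apply the cited result over $\mathbb F_2$ to a circuit that reconstructs the operands, applies the gate, and returns a fresh sharing. The randomness for each fresh sharing is the sum of contributions from all servers.

For a multiplication gate of size $\ell$, fix a prime $P$ between $2^{2\ell}$ and $2^{2\ell+1}$. For each operand, servers $2,\dots,q$ choose uniform residues modulo $P$. A securely evaluated Boolean circuit of size $O(q\ell)$ subtracts them from the operand and gives the difference to server 1. The operands are now additively shared over $\mathbb F_P$, and the cited result gives a fresh sharing of their product. A Boolean circuit of size $q^{O(1)}\ell$ adds these shares modulo $P$ and returns fresh XOR sharings of the bits.

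An output is delivered by sending a fresh sharing to its recipient. Since $t<q$, all shares seen by a coalition are uniform and independent, except that its output sharings add up to its outputs. The semi-honest composition theorem [12], which permits replacing ideal subroutines by private protocols, completes the simulation. Each unit of size costs $t^{O(1)}$ bits. □

### A.2 Division

**Lemma 3** *For positive integers $a,b<2^\ell$, the value $F(a/b)$ is computed by a mixed circuit of size $O(\ell+g)$.*

*Proof* A prefix OR locates the leading one of $b$. This gives $e=\lfloor\log b\rfloor$ and $2^{\ell-1-e}$ with $O(\ell)$ gates. A shift by $e$ positions then takes one multiplication. Put $z=b/2^e\in[1,2)$.

Start with $r=3/4$ if $z<3/2$, and $r=1/2$ otherwise. Then $|1-zr|\le2^{-i}$ with $i=2$. Replace $r$ by $r(2-zr)$, truncating both $z$ and the result to $2i+3$ fractional bits. Without truncation, the new error would be $(1-zr)^2$. Since $r\le5/4$, truncation adds at most $2(r^2+1)2^{-2i-3}<2^{-2i}$.

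One step of size $O(i)$ therefore raises the precision from $i$ to $2i-1$. Reaching $i>\ell$ takes total size $O(\ell)$. At that point, $ar/2^e$ is within $1/2$ of $a/b$. A constant number of multiplications and comparisons then give $\lfloor a/b\rfloor$ exactly.

Apply this division circuit to obtain $W=\lfloor2^{\ell+g}a/b\rfloor\ge2^g$ in size $O(\ell+g)$. Let $e'=\lfloor\log(a/b)\rfloor$. Then $e'=\lfloor\log W\rfloor-\ell-g$, and the leading $g+1$ bits of $W$ form $\lfloor2^{g-e'}a/b\rfloor$. One more shift yields
$$F(a/b)=2^g(e'-1)+\lfloor2^{g-e'}a/b\rfloor.\qquad\square$$

## References

1. Aliasgari, M., Blanton, M., Zhang, Y., Steele, A.: Secure computation on floating point numbers. In: NDSS (2013)
2. Beaver, D.: Efficient multiparty protocols using circuit randomization. In: CRYPTO (1991)
3. Ben-Or, M., Goldwasser, S., Wigderson, A.: Completeness theorems for non-cryptographic fault-tolerant distributed computation. In: STOC (1988)
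4. Brent, R.P., Zimmermann, P.: Modern Computer Arithmetic. Cambridge University Press (2010)
5. Cohen, E.: Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci. **55**(3) (1997)
6. Dahl, M., Ning, C., Toft, T.: On secure two-party integer division. In: Financial Cryptography (2012)
7. Damgård, I., Larsen, K.G., Nielsen, J.B.: Communication lower bounds for statistically secure MPC, with or without preprocessing. In: CRYPTO (2019)
8. Data, D., Prabhakaran, M.M., Prabhakaran, V.M.: On the communication complexity of secure computation. In: CRYPTO (2014)
9. Demmler, D., Schneider, T., Zohner, M.: ABY: a framework for efficient mixed-protocol secure two-party computation. In: NDSS (2015)
10. Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M.J., Wright, R.N.: Secure multiparty computation of approximations. ACM Trans. Algorithms **2**(3) (2006)
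11. Flajolet, P., Martin, G.N.: Probabilistic counting algorithms for data base applications. J. Comput. Syst. Sci. **31**(2) (1985)
12. Goldreich, O.: Foundations of Cryptography, vol. 2. Cambridge University Press (2004)
13. Goldreich, O., Micali, S., Wigderson, A.: How to play any mental game. In: STOC (1987)
14. Hiwatashi, K., Ohata, S., Nuida, K.: An efficient secure division protocol using approximate multi-bit product and new constant-round building blocks. IEICE Trans. Fundamentals **E105-A**(3) (2022)
15. Indyk, P., Woodruff, D.: Polylogarithmic private approximations and efficient matching. In: TCC (2006)
16. Ishai, Y., Prabhakaran, M., Sahai, A.: Secure arithmetic computation with no honest majority. In: TCC (2009)
17. Kiltz, E., Leander, G., Malone-Lee, J.: Secure computation of the mean and related statistics. In: TCC, pp. 283–302 (2005)
18. Kushilevitz, E.: Privacy and communication complexity. SIAM J. Discrete Math. **5**(2) (1992)
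19. Lindell, Y., Pinkas, B.: Privacy preserving data mining. J. Cryptol. **15**(3), 177–206 (2002)
20. Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. **57**(1) (1998)
21. Vaidya, J., Kantarcıoğlu, M., Clifton, C.: Privacy-preserving Naïve Bayes classification. VLDB J. **17**, 879–898 (2008)
22. Veugen, T., Abspoel, M.: Secure integer division with a private divisor. Proc. Priv. Enhancing Technol. **2021**(4), 339–349 (2021)
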